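# On the Smallest Interpolation Error of Attention and the Spectrum of the Posterior Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao et al. (2025) computed the error with which a linear probe fits the labels of $n$ signal-plus-noise tokens in $\mathbb R^p$ from the output of one fixed Attention layer. They found that it can lie on either side of the error of linear regression. This leaves open how small a better network could make the error, and when linear regression can be beaten at all.

We answer both questions for Gaussian noise and proportionally large dimensions, by computing the limit of the smallest interpolation error over *all* representations of a given width. Consider binary labels, an unknown isotropic signal of strength $\lambda$, and width $p<n$. No network beats linear regression when $\lambda^2\le p/n$. Above this threshold an Attention network of depth $O(\log n)$ does, and it comes arbitrarily close to the optimum. The main step is a theorem on spiked matrix models with general priors. At every signal strength outside a countable set, the posterior covariance is asymptotically the inverse of the Thouless–Anderson–Palmer (TAP) Hessian, and its spectrum has an explicit limit.

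## 1 Introduction

An Attention network turns a context of $n$ tokens into a feature matrix with $n$ columns. One way to assess these features is to fit the token labels by a linear probe and record the residual, called the *interpolation error*. Liao et al. (2025) obtained its limit for one entry-wise Attention head with identity-plus-rank-one weights. Evaluating their formula, they observed that Attention loses to linear regression on pure noise, and that it can win when the tokens carry a signal with which the weights are aligned.

A formula for one architecture cannot tell whether a loss is due to the design or to the data. Nor can it tell how far a win is from the best possible. We therefore optimize over the architecture. The optimum is a sum of eigenvalues of the posterior second-moment matrix of the labels. Existing theory locates the one large eigenvalue of this matrix, but the interpolation error depends on all the others. We determine their limiting distribution.

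### 1.1 Our Contribution

1. In Theorem 1, we approximate the posterior second-moment matrix in nuclear norm by a rank-one term plus an inverse TAP Hessian, and we derive its limiting spectrum. The result holds for all bounded or Gaussian priors. It needs no high-temperature condition, and it includes the phases where no efficient algorithm is known to reach the Bayes error.
2. In Theorems 2 and 3, we compute the optimal interpolation error and compare it with linear regression. For centered labels, linear regression is optimal if and only if the labels are Gaussian or the signal cannot be weakly recovered.
3. In Theorem 4, we construct Attention networks that approach the optimum for binary labels and an isotropic signal. At large $\lambda$ this optimum is $e^{-(2+o(1))\lambda}$, whereas linear regression has error of order $1/\lambda$.

### 1.2 Related Work

**High-dimensional analyses of Attention.** Besides Liao et al. (2025), Gaussian equivalents for a random Attention layer are given by Hayase et al. (2025) and Hayase and Karakida (2026). Gabet et al. (2026) realize the Bayes denoiser of a Gaussian mixture with softmax heads. These works treat specified architectures. Programming an iterative algorithm into Attention layers, as we do in Theorem 4, is a familiar device (von Oswald et al., 2023).

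**Spiked matrix models.** The limiting mutual information and Bayes error are known (Lelarge and Miolane, 2019; Miolane, 2017). In favorable cases they are reached by approximate message passing (AMP) (Montanari and Venkataramanan, 2021) or by minimizing the TAP free energy (Celentano et al., 2023). Such results describe the posterior second moment up to $o(n)$ in Frobenius norm. Its bulk has Frobenius norm $o(n)$, so they do not determine it.

**Covariance of mean-field spin systems.** The prediction that the covariance is the inverse TAP Hessian comes from physics (Thouless et al., 1977; Plefka, 1982; Opper and Winther, 2001). The closest rigorous results concern the Sherrington–Kirkpatrick model. El Alaoui and Gaitonde (2022) and Brennecke et al. (2022) treat high temperature without external field. Brennecke et al. (2023) allow a field, in a region where the overlap concentrates exponentially. In their range these works control stronger norms than we do. Gufler et al. (2023) study the spectrum of the Hessian itself. We know of no earlier determination of the posterior spectrum of a spiked model with general priors above its recovery threshold.

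**Borrowed ideas.** Our proof uses stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022) and the cavity method. The polynomials $W_k$ below are non-backtracking analogues of the path sums of Brennecke et al. (2022). Handling data-dependent diagonal matrices by a union bound is also known; see, e.g., Jekel et al. (2025).

*Notations.* We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The eigenvalues of a symmetric matrix are $\ell_1\ge\ell_2\ge\cdots$, and ESD denotes their empirical distribution. $Q_\rho$ is the quantile function of a law $\rho$. The index $\alpha\in\{u,y\}$ refers to the signal or label block, and $\bar\alpha$ is the other block. "With high probability" (w.h.p.) means with probability tending to one.

## 2 Setup and Preliminaries

**Definition 1 (Signal-plus-noise model).** For $\lambda>0$, the token matrix is
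$$X=[x_1,\dots,x_n]=\mu y^\top+Z\in\mathbb R^{p\times n},\qquad \mu=\sqrt{\lambda/p}\;u .$$
Here $u,y,Z$ are independent, with i.i.d. entries of laws $\pi_u$, $\pi_y$ and $\mathcal N(0,1)$. We set $\theta=(u,y)\in\mathbb R^N$, where $N=p+n$.

The signal is thus drawn anew for each context. A known signal is treated in Section 4.2.

**Assumption 1 (Priors).** Each $\pi_\alpha$ has second moment one and is not a point mass. For some $K\ge1$ and all $\gamma\ge0$, $h\in\mathbb R$, the tilted law $\pi_\alpha^{\gamma,h}(dx)\propto e^{hx-\gamma x^2/2}\pi_\alpha(dx)$ exists and has variance at most $K$.

The variance condition holds for bounded priors and for Gaussian priors. It implies that $\pi_\alpha$ is sub-Gaussian.

**Assumption 2 (High-dimensional asymptotics).** As $n\to\infty$, $p/n\to c\in(0,\infty)$ and $d/n\to\kappa\in(0,1)$.

**Definition 2 (Optimal interpolation error).** A *representation of width $d$* is a matrix $\Phi\in\mathbb R^{d\times n}$ that is a measurable function of $X$ and of a random seed independent of $(u,y,Z)$. We set
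$$E(\Phi)=\frac1n\,\mathbb E\min_{w\in\mathbb R^d}\|y-\Phi^\top w\|^2,\qquad E_{\rm opt}=\inf_\Phi E(\Phi).$$

This covers any depth, nonlinearity and number of heads, and any weights pretrained on independent contexts. Linear regression corresponds to $\Phi=X$.

**Remark 1 (Ridge penalty).** Liao et al. (2025) compare features at a common ridge penalty. That comparison depends on scale, since $2X$ then beats $X$. A penalty can only increase the residual, and scaling up $\Phi$ removes its effect. Hence $E_{\rm opt}$ is also the optimum under any fixed penalty.

Let $M=\mathbb E[yy^\top\mid X]$, and let $P_\Phi$ be the projection onto the row space of $\Phi$. By Ky Fan's principle,
$$E(\Phi)=\frac1n\mathbb E\operatorname{tr}\big((I-P_\Phi)M\big),\qquad E_{\rm opt}=\frac1n\,\mathbb E\sum_{k>d}\ell_k(M).\tag{1}$$
The difficulty is that the entries of $M$ are ratios of $N$-dimensional integrals, and its bulk depends on their fluctuations at scale $n^{-1/2}$. The answer will be expressed through a scalar problem.

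**Definition 3 (Scalar channel).** For $\gamma\ge0$, let $\mathsf x\sim\pi_\alpha$ and $h=\gamma\mathsf x+\sqrt\gamma\,\xi$, with $\xi\sim\mathcal N(0,1)$ independent. Let $\mathsf m_\alpha(\gamma)$ and $\mathsf v_\alpha(\gamma)$ be the mean and variance of the posterior $\pi_\alpha^{\gamma,h}$. Set $F_\alpha(\gamma)=\mathbb E\,\mathsf m_\alpha(\gamma)^2=1-\mathbb E\,\mathsf v_\alpha(\gamma)$.

It is standard that $F_\alpha'(\gamma)=\mathbb E\,\mathsf v_\alpha(\gamma)^2>0$. Put $\lambda_y=\lambda$ and $\lambda_u=\lambda/c$, and consider the equations
$$q_u=F_u(\lambda_uq_y),\qquad q_y=F_y(\lambda_yq_u).\tag{2}$$
For any solution, $q_u=0$ if and only if $q_y=0$. Let $\mathcal Z$ be the likelihood ratio of $X$ against pure noise.

**Lemma 1 (Miolane, 2017, Theorem 1, Proposition 2 and Eq. (16)).** *The quantity $\frac2n\mathbb E\log\mathcal Z$ converges to the maximum $f(\lambda)$, over the solutions of (2), of*
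$$\mathcal P(q_u,q_y)=c\int_0^{\lambda_uq_y}F_u+\int_0^{\lambda_yq_u}F_y-\lambda q_uq_y .$$
*The maximizer is unique for all but countably many $\lambda$. When it is unique, $f$ is differentiable at $\lambda$ and*
$$f'(\lambda)=q_uq_y=\lim_n\frac1{np}\mathbb E\big\|\mathbb E[uy^\top\mid X]\big\|_F^2 .$$

**Assumption 3 (Regular signal strength).** The maximizer $(q_u,q_y)$ in Lemma 1 is unique.

From now on, $\gamma_\alpha=\lambda_\alpha q_{\bar\alpha}$ and $\chi_\alpha=1-q_\alpha$. Written without argument, $\mathsf m_\alpha$ and $\mathsf v_\alpha$ are taken at $\gamma_\alpha$.

As $h$ ranges over $\mathbb R$, the mean of $\pi_\alpha^{\gamma_\alpha,h}$ increases through an open interval. On that interval, let $\psi_\alpha$ express the variance as a function of the mean, and set $\psi_\alpha=1$ elsewhere. Thus $\mathsf v_\alpha=\psi_\alpha(\mathsf m_\alpha)$. For $\pm1$ labels, $\psi_y(x)=1-x^2$ on $(-1,1)$.

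**Definition 4 (TAP Hessian).** Choose $m=(m_u,m_y)$ so that $mm^\top$ is a best rank-one approximation of $\mathbb E[\theta\theta^\top\mid X]$ in Frobenius norm and $m^\top\mathbb E[\theta\mid X]\ge0$. Set
$$D_\alpha=\operatorname{diag}\Big(\frac1{\psi_\alpha(m_{\alpha,i})}+\lambda_\alpha\chi_{\bar\alpha}\Big),\qquad H=D_y-\frac\lambda pX^\top D_u^{-1}X .$$

We use $m$ because the posterior mean itself vanishes when both priors are symmetric. Up to terms of finite rank, $H$ is the Hessian of the TAP free energy after elimination of the signal coordinates. The proofs do not use this interpretation.

## 3 Main Technical Results

For $\varepsilon>0$, let $\phi_\varepsilon(h)=1/\max(h,\varepsilon)$.

**Theorem 1 (Posterior covariance and its spectrum).** *Let Assumptions 1–3 hold.*

*(i) The ESD of $M$ converges weakly in probability to a law $\rho$ on $(0,\infty)$ with mean $\chi_y$. For $z\in\mathbb C_+$, the transform $g(z)=\int\frac{x}{1-zx}\rho(dx)$ is the unique solution in $\mathbb C_+$ of*
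$$g=\mathbb E\frac{\mathsf v_y}{1+\mathsf v_y\big(\lambda_y(\chi_u-\tilde g)-z\big)},\qquad\text{where}\quad \tilde g=\mathbb E\frac{\mathsf v_u}{1+\lambda_u\mathsf v_u(\chi_y-g)}.\tag{3}$$

*(ii) The empirical law of the entries of $m_y$ converges in probability to the law of $\mathsf m_y$, and*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \frac1n\,\mathbb E\big\|M-m_ym_y^\top-\phi_\varepsilon(H)\big\|_*=0 .$$

The proof rests on an equality case of Bessel's inequality. We add weak side information of strength $t$. The squared Frobenius norm of the posterior covariance is then minus the $t$-derivative of the Bayes error, which (2) controls. Gaussian integration by parts gives the inner products of the covariance with a family of orthogonal matrix polynomials. These projections account for the whole norm, so they determine the matrix. No rate of overlap concentration is required as input. Finally we remove the side information.

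**Theorem 2 (Optimal interpolation error).** *Under Assumptions 1–3,*
$$E_{\rm opt}\longrightarrow\bar E_{\rm opt}=\int_0^{1-\kappa}Q_\rho(s)\,ds .$$

Theorem 1(ii) also describes optimal features. One of them is the denoised label vector $m_y$. The others span the lowest eigenspace of $H$, which favors both tokens with uncertain labels and directions of large sample variance.

## 4 Interpolation Error: Optimal Attention versus Linear Regression

### 4.1 When Linear Regression Can Be Beaten

**Theorem 3 (Optimality of linear regression).** *Let Assumptions 1–3 hold, with $\pi_y$ centered, $d=p$ and $c<1$. Then $E(X)\to\bar E_{\rm LR}=(1-c)/(1+\lambda)$, and*
$$\bar E_{\rm opt}\le(1-c)\,\mathbb E\frac{\mathsf v_y}{1+\lambda\chi_u\mathsf v_y}\le\bar E_{\rm LR}.$$
*Moreover, $\bar E_{\rm opt}=\bar E_{\rm LR}$ if and only if $\pi_y$ is Gaussian or $q_u=0$.*

The value $\bar E_{\rm LR}$ is classical and also appears in Liao et al. (2025). We call the case $\pi_u=\mathcal N(0,1)$, $\pi_y=\mathrm{Unif}\{\pm1\}$ the *binary model*.

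**Corollary 1 (Sharp threshold).** *In the binary model, Assumption 3 holds for every $\lambda>0$. If $d=p$ and $c<1$, then*
$$\bar E_{\rm opt}<\bar E_{\rm LR}\iff\lambda^2>c .$$
*For any fixed $c$ and $\kappa$, $\lambda^{-1}\log\bar E_{\rm opt}\to-2$ as $\lambda\to\infty$.*

### 4.2 Role of Weight Alignment

Weights aligned with the signal give the network access to $\mu$. Define $S(\gamma)=\int_0^{1-\kappa}Q_{\mathsf v_y(\gamma)}(s)\,ds$.

**Proposition 1 (Known signal).** *Under Assumptions 1 and 2, if $\Phi$ may also depend on $\mu$, the optimal error converges to $S(\lambda)$.*

For standard Gaussian labels, $S(\lambda)=(1-\kappa)/(1+\lambda)$. In that case even aligned weights cannot beat unpenalized linear regression at equal width.

### 4.3 Attention Attains the Optimum

**Definition 5 (Attention network).** The network retains $X$ and updates a state $Y^\ell\in\mathbb R^{(d+O(1))\times n}$. The initial state is a positional embedding with i.i.d. $\mathcal N(0,1)$ entries. Column $i$ is updated by a deterministic token-wise map,
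$$Y_i^{\ell+1}=T_\ell\Big(Y_i^\ell,\ \big[Y^\ell X^\top X/p\big]_i,\ \frac1n\sum_jY_j^\ell\Big).$$
The output $\Phi$ consists of $d$ rows of the final state.

The second argument is the entry-wise Attention of Liao et al. (2025), with identity nonlinearity and identity key–query product. The third is a head with uniform weights.

**Theorem 4 (Attainability).** *In the binary model under Assumption 2, for every $\lambda>0$ and $\tau>0$, there are Attention networks of depth $O(\log n)$ with $\limsup_nE(\Phi)\le\bar E_{\rm opt}+\tau$.*

Thus a nonlinearity in the Attention scores cannot lower the optimal error once token-wise nonlinearities are available.

## 5 Conclusion and Perspectives

The best interpolation error on signal-plus-noise tokens is an integrated quantile of the posterior spectrum, and (3) gives this spectrum explicitly. For centered labels, a network can improve on linear regression exactly when the labels are non-Gaussian and the signal is weakly recoverable.

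Our proofs use Gaussian noise and a single signal direction. Theorem 4 is a construction for the binary model and says nothing about training. For priors with a conjectured computational gap, the best error attainable in polynomial time remains open.

# Supplementary Material

## A Mathematical Proofs

Section A.1 collects matrix tools. Sections A.2 and A.3 analyze the posterior with side information. Section A.4 proves Theorems 1 and 2, and Sections A.5 and A.6 prove the results of Section 4.

Let $N_u=p$ and $N_y=n$. Let $\Pi_\alpha$ be the projection of $\mathbb R^N$ onto block $\alpha$, and set $\operatorname{tr}_\alpha A=\operatorname{tr}(\Pi_\alpha A)/N_\alpha$. Define
$$J=\sqrt{\lambda/p}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},$$
and let $G$ be the same matrix with $Z$ in place of $X$.

The variables $\|J\|$, $\theta_i$ and $\|\theta\|^2/n$, and their conditional expectations, are bounded in every $L^r$. We use this without comment to pass from convergence in probability to convergence of moments. We also use that a posterior sample has the same joint law with the data as $\theta$.

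### A.1 Useful Lemmas

Write $A\simeq A'$ if, for each $\delta>0$, the number of singular values of $A-A'$ above $\delta$ is $o(n)$ in probability. Call $A$ *tight* if for each $\delta>0$ there is $R$ such that w.h.p. at most $\delta n$ of its singular values exceed $R$.

By Weyl's inequalities, $\simeq$ is preserved by sums, by taking blocks, and by multiplication with tight matrices. If $A\simeq A'$ and both have bounded norm, then $\mathbb E\|A-A'\|_*=o(n)$.

**Lemma 2 (Data-dependent diagonal matrices).**

*(a) Let $T(G,V)$ be $\operatorname{tr}_\alpha$ of a fixed polynomial in $G,\Pi_u,\Pi_y$ and a diagonal matrix $V$ with entries in $[0,K]$. There is a deterministic $\bar T(V)$ such that $\sup_V|T(G,V)-\bar T(V)|\to0$ in probability. The same holds with $J$ in place of $G$, with the same $\bar T$.*

*(b) Let $D'_\alpha\succeq K^{-1}I$ be diagonal and possibly data-dependent. Suppose that its empirical law converges in probability to that of $1/\mathsf v_\alpha+\lambda_\alpha\chi_{\bar\alpha}$. Then the ESD of $D_y'-\frac\lambda pX^\top D_u'^{-1}X$ converges in probability to a probability law $\nu$. Its Stieltjes transform $\int(h-z)^{-1}\nu(dh)$ is the unique solution in $\mathbb C_+$ of (3). The same holds with $Z$ in place of $X$.*

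*Proof.* (a) For large $R$, the convex set $\{\|Z\|\le R\sqrt n\}$ has probability tending to one. On it, $T$ is $O(1/n)$-Lipschitz in $Z$ for the Frobenius norm and $O(1)$-Lipschitz in $V$ for the spectral norm. Compose $T$ with the projection onto this set. By Gaussian concentration, a deviation of size $\delta$ from the mean has probability $e^{-\Omega(\delta^2n^2)}$. A $\delta$-net for $V$ has $e^{O(n)}$ points, so a union bound applies. Since $J-G$ has rank at most two, replacing $G$ by $J$ changes $T$ by $O(1/n)$ w.h.p.

(b) For deterministic diagonals and the matrix $Z$, this is Theorem 1.1 of Silverstein and Bai (1995), whose equation reads as (3) here. The limit has mass one because the matrices are tight. For random diagonals, cap the entries of $D'_y$ at a large constant, which is a perturbation of small relative rank. Then apply the argument of (a) to the normalized trace of the resolvent. Passing from $Z$ to $X$ is a perturbation of rank at most two. ∎

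### A.2 The Posterior with Side Information

Let $\eta_t=t\theta+b_t$, where $b$ is an independent Brownian motion in $\mathbb R^N$. Let $\mathcal F_t=\sigma(X,(\eta_s)_{s\le t})$. The law of $\theta$ given $\mathcal F_t$ has density
$$\frac1{\mathcal Z_t}\exp\Big(\sqrt{\lambda/p}\;u'^\top Xy'-\frac\lambda{2p}\|u'\|^2\|y'\|^2+\eta_t^\top\theta'-\frac t2\|\theta'\|^2\Big)\tag{4}$$
with respect to the prior. Denote its expectation by $\langle\cdot\rangle$, its mean by $m_t=(m_{u,t},m_{y,t})$ and its covariance by $C_t$.

The innovation $w_t=\eta_t-\int_0^tm_s\,ds$ is a Brownian motion, and $dm_t=C_t\,dw_t$. Hence, for $s\le t$,
$$\mathbb E\operatorname{tr}C_s-\mathbb E\operatorname{tr}C_t=\mathbb E\|m_t-m_s\|^2=\int_s^t\mathbb E\|C_r\|_F^2\,dr.\tag{5}$$

Start from an arbitrary subsequence of dimensions. The functions $t\mapsto\mathbb E\operatorname{tr}_\alpha C_t$ are nonincreasing with values in $[0,1]$. By Helly's theorem, they converge pointwise along a further subsequence to functions $\chi_\alpha(t)$. We work along that subsequence and put
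$$q_\alpha(t)=1-\chi_\alpha(t),\qquad\gamma_\alpha(t)=t+\lambda_\alpha q_{\bar\alpha}(t),\qquad\sigma_\alpha(t)=\mathbb E\,\mathsf v_\alpha(\gamma_\alpha(t))^2 .$$

**Lemma 3 (Overlap concentration).** *Let $t>0$ be a continuity point of $\chi_u(\cdot)$ and $\chi_y(\cdot)$. Then $\mathbb E\|C_t\|_F=o(n)$, and $\|m_{\alpha,t}\|^2/N_\alpha\to q_\alpha(t)$ in probability.*

*Proof.* Let $e_\delta=\mathbb E\|m_{t+\delta}-m_t\|^2$. By (5), $\limsup_ne_\delta/n\to0$ as $\delta\to0$. For $s\ge t$,
$$C_t=\mathbb E\big[C_s+(m_s-m_t)(m_s-m_t)^\top\mid\mathcal F_t\big].$$
Averaging over $s\in[t,t+\delta]$ and using (5) gives $\mathbb E\|C_t\|_F\le\sqrt{N/\delta}+e_\delta$. This proves the first claim.

Next, after time $t$, continue to observe only block $\alpha$ of $\eta$. Let $\tilde{\mathcal Z}_s$ be the resulting normalizer, and let $\tilde m_s$ and $\tilde w_s$ be the posterior mean and innovation of that block. Itô's formula gives
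$$\log\tilde{\mathcal Z}_{t+\delta}-\log\tilde{\mathcal Z}_t=\int_t^{t+\delta}\tilde m_s^\top d\tilde w_s+\frac12\int_t^{t+\delta}\|\tilde m_s\|^2ds .$$
The stochastic integral has variance $O(n)$.

So does each $\Lambda=\log\tilde{\mathcal Z}_s$. Indeed, $\Lambda$ is separately convex in the independent coordinates $\zeta$ of $u$, $y$, $Z$ and the Brownian endpoints. With $\zeta'$ an independent copy, the Efron–Stein inequality gives
$$\operatorname{Var}\Lambda\le\sum_\zeta\mathbb E\big[(\zeta-\zeta')^2(\partial_\zeta\Lambda)^2\big].$$
By (4), the derivatives in the $np$ entries of $Z$ are $O(n^{-1/2})$ in $L^4$. The $O(n)$ other derivatives are $O(1)$ in $L^4$.

Finally, $\mathbb E\|\tilde m_s-m_{\alpha,t}\|^2\le e_\delta$. Thus $\|m_{\alpha,t}\|^2$ is within $O(\sqrt{ne_\delta}+\sqrt n/\delta)$ of a constant in $L^1$. Its mean is $N_\alpha(q_\alpha(t)+o(1))$, and the second claim follows. ∎

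In particular, the normalized block-$\alpha$ inner product of two independent posterior samples tends to $q_\alpha(t)$ in probability. We call this inner product their *overlap*.

**Lemma 4 (Marginals).** *At such a $t$, the empirical law of $(\theta_i,[m_t]_i,[C_t]_{ii})_{i\in\alpha}$ converges in probability to the law of $(\mathsf x,\mathsf m_\alpha,\mathsf v_\alpha)$ at $\gamma_\alpha(t)$. Consequently,*
$$q_\alpha(t)=F_\alpha\big(t+\lambda_\alpha q_{\bar\alpha}(t)\big).\tag{6}$$

*Proof.* We treat $\alpha=y$. The other case follows by transposing $X$. By (4), we may take the observations to be $(X,\eta_t)$.

Let $a=(y_1,y_2)$. Let $O$ consist of $x_1,x_2$ and the two coordinates of $\eta_t$ that observe $a$. Let $\mathcal G$ be generated by the remaining observations, so that $a$ is independent of $(\mathcal G,u)$. Let $P^-$ and $P^+$ be the laws of $u$ given $\mathcal G$ and given $(\mathcal G,O)$.

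Write $L(u')$ for the likelihood ratio of $O$, given $u=u'$, against pure noise. Then
$$\mathbb E\,\mathrm{KL}(P^-\|P^+)=\mathbb E\log\!\int\! L\,dP^--\mathbb E\!\int\!\log L\,dP^-\le2(\lambda+t).$$
Here the first term is at most $\lambda+t$ by convexity of relative entropy. The second, with its minus sign, is at most $\lambda+t$ by Jensen's inequality applied to the integral over labels that defines $L$.

Apply the entropy inequality $\mathbb Q(A)\le(\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2)/\log(1/\mathbb P(A))$ to the joint laws of the data and two samples. It shows that the overlap of two samples from $P^-$ also tends to $q_u(t)$. If $P^-$ has mean $m^-$ and covariance $C^-$, this overlap has conditional mean $\|m^-\|^2/p$ and conditional variance at least $\|C^-\|_F^2/p^2$. Hence $\|m^-\|^2/p\to q_u(t)$ and $\|C^-\|_F=o(p)$ in probability.

Now compare the law of $(\mathcal G,a,O)$ with the law obtained by replacing $u$ with $m^-$ in $x_1$ and $x_2$. Conditioning $P^-$ on $\|u-m^-\|^2\le5p$ costs $o(1)$ in total variation. After this conditioning, the $\chi^2$-divergence between the two laws given $(\mathcal G,a)$ is
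$$\mathbb E_{u^1,u^2}\exp\Big(\frac\lambda p\|a\|^2(u^1-m^-)^\top(u^2-m^-)\Big)-1 .$$
It tends to zero in probability by bounded convergence, because $\|C^-\|_F=o(p)$. So the two joint laws are $o(1)$ apart in total variation. The same then holds, on average, for the two posteriors of $a$. Bounded fourth moments transfer this to posterior means and variances.

Under the comparison law, the posterior of $a$ is a product of two scalar channels of strength $t+\lambda\|m^-\|^2/p\to\gamma_y(t)$. The triples for $i=1,2$ therefore converge jointly to independent copies of the stated law. Exchangeability gives convergence of the empirical law. ∎

Call $t>0$ *good* if $\chi_u(\cdot)$ and $\chi_y(\cdot)$ are differentiable at $t$ and
$$\liminf_n\frac1n\mathbb E\|C_t\|_F^2\le c\,q_u'(t)+q_y'(t).\tag{7}$$
Almost every $t$ is good, by (5), Fatou's lemma and Lebesgue's differentiation theorem. Define
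$$\omega_{\alpha,0}=\sigma_\alpha(t),\qquad\omega_{\alpha,k+1}=\lambda_\alpha\sigma_\alpha(t)\,\omega_{\bar\alpha,k}.$$

**Lemma 5 (Stability and the limit $t\to0$).** *At a good $t$, we have $\lambda_u\lambda_y\sigma_u(t)\sigma_y(t)<1$ and $q_\alpha'(t)=\sum_{k\ge0}\omega_{\alpha,k}$. Moreover, $q_\alpha(0+)=q_\alpha$, and hence*
$$\lambda_u\lambda_y\,\mathbb E\mathsf v_u^2\;\mathbb E\mathsf v_y^2\le1.\tag{8}$$

*Proof.* Equation (6) holds outside a countable set. Differentiating it at $t$ gives $q'_\alpha=\sigma_\alpha(1+\lambda_\alpha q'_{\bar\alpha})$. With $\varrho=\lambda_u\lambda_y\sigma_u\sigma_y$, this yields
$$q_\alpha'=\omega_{\alpha,0}+\omega_{\alpha,1}+\varrho\,q_\alpha'.$$
Since $0\le q'_\alpha<\infty$ and $\omega_{\alpha,0}>0$, we get $\varrho<1$. The series formula follows from $\omega_{\alpha,k+2}=\varrho\,\omega_{\alpha,k}$.

Let $f_n(\lambda,t)=\frac2n\mathbb E\log\mathcal Z_t$. By the I-MMSE relation (Guo et al., 2005), $0\le\partial_tf_n\le N/n$ and
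$$\partial_\lambda f_n=r_n(\lambda,t):=\frac1{np}\mathbb E\big\|\mathbb E[uy^\top\mid\mathcal F_t]\big\|_F^2 .$$
The function $r_n$ is nondecreasing in both arguments. Thus, for $\delta>0$,
$$r_n(\lambda,0)\le r_n(\lambda,t)\le\delta^{-1}\big(f_n(\lambda+\delta,0)-f_n(\lambda,0)+tN/n\big).$$
By Lemma 3, $r_n(\lambda,t)\to q_u(t)q_y(t)$ at continuity points. Let $n\to\infty$, then $t\to0$, then $\delta\to0$. Lemma 1 gives $q_u(0+)q_y(0+)=q_uq_y$. Both pairs solve (2), and $q\mapsto qF_y(\lambda q)$ is strictly increasing, so the pairs coincide. ∎

### A.3 The Linear Response Equation

Fix a good $t$ and pass to a subsequence realizing the lower limit in (7). Write $C=C_t$ and $\sigma_\alpha=\sigma_\alpha(t)$, and note that $\mathbb E\|C\|_F^2=O(n)$. Set
$$V=\operatorname{diag}\big(\min(C_{ii},K)\big),\qquad B=\sum_\alpha\lambda_\alpha\chi_{\bar\alpha}(t)\Pi_\alpha .$$

**Proposition 2.** *Along this subsequence, $\|(I+V(B-J))C-V\|_F=o(\sqrt n)$ in probability.*

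*Proof.* Define symmetric matrices $W_k$ by the formal series $\sum_{k\ge0}s^kW_k=(V^{-1}-sJ+s^2B)^{-1}$. Equivalently, $W_{-1}=0$, $W_0=V$ and
$$W_{k+1}=(W_kJ-W_{k-1}B)V=V(JW_k-BW_{k-1}).\tag{9}$$
Let $\partial_{ij}$ be the derivative in the entry $J_{ij}=J_{ji}$, for $i,j$ in different blocks. With $V$ held fixed, differentiating the series gives
$$\partial_{ij}W_k=\sum_{a+b=k-1}W_a(e_ie_j^\top+e_je_i^\top)W_b.\tag{10}$$
Write $\sum'$ for $\frac{\lambda}{pN_\alpha}\sum_{j\in\alpha,\,i\in\bar\alpha}$, and note that $\lambda N_{\bar\alpha}/p\to\lambda_\alpha$.

**Step 1: orthogonality.** We claim that, in every $L^r$,
$$\operatorname{tr}_\alpha W_k\to\chi_\alpha(t)\,\delta_{k0},\qquad\operatorname{tr}_\alpha(W_lW_k)\to\omega_{\alpha,k}\,\delta_{kl}.\tag{11}$$
By Lemmas 2(a) and 4, it suffices to treat $J=G$ and deterministic $V$ with the same limiting block laws. All normalized traces then concentrate. For a polynomial $A$ in $J,V,B$, Gaussian integration by parts gives
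$$\mathbb E\operatorname{tr}_\alpha(AW_kJV)=\mathbb E\sum\nolimits'\partial_{ij}[VAW_k]_{ji}.$$
By (10), differentiating $W_k$ contributes
$$\sum_{a+b=k-1}\mathbb E\sum\nolimits'\Big([VAW_a]_{jj}[W_b]_{ii}+[VAW_a]_{ji}[W_b]_{ji}\Big).\tag{12}$$
The second summand contributes $O(n^{-2})\,\mathbb E\|VAW_a\|_F\|W_b\|_F=O(1/n)$.

Suppose that the first limit in (11) is known for all indices below $k$. Then only $b=0$ survives in the first summand, and (12) equals $\mathbb E\operatorname{tr}_\alpha(AW_{k-1}BV)+o(1)$. By (9),
$$\mathbb E\operatorname{tr}_\alpha(AW_{k+1})=\mathbb E\sum\nolimits'[V(\partial_{ij}A)W_k]_{ji}+o(1).$$
Taking $A=I$ proves the first limit by induction. Taking $A=V$ gives $\operatorname{tr}_\alpha(W_0W_{k+1})\to0$, while $\operatorname{tr}_\alpha W_0^2\to\sigma_\alpha$. Taking $A=W_{l+1}$ and using (10) again gives
$$\operatorname{tr}_\alpha(W_{l+1}W_{k+1})=\lambda_\alpha\sum_{a+b=l}\operatorname{tr}_\alpha(VW_a)\operatorname{tr}_{\bar\alpha}(W_bW_k)+o(1)=\lambda_\alpha\sigma_\alpha\operatorname{tr}_{\bar\alpha}(W_lW_k)+o(1).$$
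This proves (11).

**Step 2: inner products with the covariance.** Return to the actual $J$ and $V$. We claim that
$$\mathbb E\operatorname{tr}_\alpha(CW_k)\to\omega_{\alpha,k}.\tag{13}$$
For $k=0$ this follows from Lemma 4. Given $\theta$, the entry $J_{ij}$ is Gaussian with mean $\frac\lambda p\theta_i\theta_j$ and variance $\frac\lambda p$. Therefore
$$\mathbb E\operatorname{tr}_\alpha(CW_kJV)=\mathbb E\sum\nolimits'\Big(\langle\theta_i\theta_j\rangle[VCW_k]_{ji}+\partial_{ij}[VCW_k]_{ji}\Big).\tag{14}$$
The functions involved are locally Lipschitz, and they and their derivatives have finite moments. Put $\dot\theta=\theta-m_t$. The derivative in (14) has three parts.

*(a) The derivative of $C$.* By (4), $\partial_{ij}C=\langle\theta_i\theta_j\dot\theta\dot\theta^\top\rangle-\langle\theta_i\theta_j\rangle C$. The second term cancels the first term of (14). What remains is
$$\mathbb E\Big[\Big(\frac1{N_\alpha}\sum_{j\in\alpha}\theta_jV_{jj}\dot\theta_j\Big)\cdot\frac\lambda p\,\dot\theta^\top W_k\Pi_{\bar\alpha}\theta\Big].$$
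By Lemma 4, the first factor tends in $L^2$ to $\mathbb E[\mathsf x\,\mathsf v(\mathsf x-\mathsf m)]=\sigma_\alpha$. The second factor is bounded in $L^2$, and $\langle\theta\dot\theta^\top\rangle=C$. So this part equals $\lambda_\alpha\sigma_\alpha\mathbb E\operatorname{tr}_{\bar\alpha}(CW_k)+o(1)$.

*(b) The explicit factors $J$ in $W_k$.* These give (12) with $A=C$. The second summand is again $O(1/n)$, since $\mathbb E\|C\|_F^2=O(n)$. The variable $\operatorname{tr}_\alpha(VCW_a)$ is bounded in $L^2$, since $\|C\|_*\le\langle\|\theta\|^2\rangle$. By (11), this part equals $\mathbb E\operatorname{tr}_\alpha(CW_{k-1}BV)+o(1)$.

*(c) The factors $V$.* Almost everywhere, $\partial_{ij}V=\langle\theta_i\theta_j\Delta\rangle$, where
$$\Delta=\operatorname{diag}\big(\mathbf 1_{\{C_{ll}<K\}}(\dot\theta_l^2-C_{ll})\big).$$
Each occurrence of $V$ in a monomial of $VCW_k$ produces a term
$$\mathbb E\sum\nolimits'[A_1(\partial_{ij}V)A_2]_{ji}=\frac{\lambda}{pN_\alpha}\mathbb E\big[\theta^\top\Pi_\alpha A_1\Delta A_2\Pi_{\bar\alpha}\theta\big].$$
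Together, $A_1$ and $A_2$ contain one factor $C$ and boundedly many factors $J,V,B$. Sub-Gaussianity gives $\|\Delta\|=O(\log n)$ in every $L^r$, and $\|C\|=O(\sqrt n)$ in $L^2$. By Hölder's inequality, the term is $O(n^{-1/2}\log n)$.

Adding the three parts and using (9) gives
$$\mathbb E\operatorname{tr}_\alpha(CW_{k+1})=\lambda_\alpha\sigma_\alpha\mathbb E\operatorname{tr}_{\bar\alpha}(CW_k)+o(1),$$
which proves (13).

**Step 3: equality in Bessel's inequality.** Expand the square and use (7), Lemma 5, (11) and (13):
$$\limsup_n\frac1n\mathbb E\Big\|C-\sum_{k\le L}W_k\Big\|_F^2\le\sum_{k>L}(c\,\omega_{u,k}+\omega_{y,k}).$$
The right side tends to zero as $L\to\infty$. By (9),
$$\big(I+V(B-J)\big)\sum_{k\le L}W_k=V-W_{L+1}+VBW_L .$$
By (11), $\lim_n\|W_L\|_F^2/n$ also tends to zero as $L\to\infty$. The proposition follows. ∎

### A.4 Proof of Theorems 1 and 2

Choose good times $t_j\downarrow0$. For each $j$, choose a sufficiently large dimension $n_j$ from the subsequence of Proposition 2. By Lemmas 1 and 3–5 and Proposition 2, the following hold in probability along $(n,t)=(n_j,t_j)$:

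- **(P1)** $\|C_t\|_F=o(n)$, $\|m_{\alpha,t}\|^2/N_\alpha\to q_\alpha$ and $\mathbb E\operatorname{tr}_yC_t\to\chi_y$.
- **(P2)** The empirical law of $([m_t]_i,V_{ii})_{i\in\alpha}$ tends to the law of $(\mathsf m_\alpha,\mathsf v_\alpha)$.
- **(P3)** $\|(I+V(B-J))C_t-V\|_F=o(\sqrt n)$.
- **(P4)** $\|m_{u,t}m_{y,t}^\top-\mathbb E[uy^\top\mid X]\|_F=o(n)$.

For (P4) we used (P1) and the identity
$$\mathbb E\big\|\mathbb E[uy^\top\mid\mathcal F_t]-\mathbb E[uy^\top\mid X]\big\|_F^2=np\,\big(r_n(\lambda,t)-r_n(\lambda,0)\big).$$

**Step 1: $X$ determines $m_t$ up to sign.** Put $A=m_{u,t}m_{y,t}^\top$. If $q_uq_y>0$, the blocks of $m_tm_t^\top$ are $AA^\top/\|m_{y,t}\|^2$, $A$, $A^\top$ and $A^\top A/\|m_{u,t}\|^2$. By (P1) and (P4), $m_tm_t^\top$ is then within $o(n)$ of a function of $X$ in Frobenius norm. If $q_u=q_y=0$, it is within $o(n)$ of zero.

Since $\mathbb E[\theta\theta^\top\mid X]=\mathbb E[m_tm_t^\top+C_t\mid X]$, it follows that $\|\mathbb E[\theta\theta^\top\mid X]-m_tm_t^\top\|_F=o(n)$. By the definition of $m$, also $\|mm^\top-m_tm_t^\top\|_F=o(n)$. Therefore $\|m_t-\varsigma m\|=o(\sqrt n)$ for a random sign $\varsigma$.

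The matrix $mm^\top-m_tm_t^\top$ has rank at most two, so its nuclear norm is $o(n)$ as well. Let $C_{yy}$ be the label block of $C_t$. Conditioning on $X$ gives
$$\mathbb E\big\|M-m_ym_y^\top-\mathbb E[C_{yy}\mid X]\big\|_*=o(n).\tag{15}$$

**Step 2: the sign does not affect $D_\alpha$.** If $q_u=q_y=0$, take $\varsigma=1$.

Suppose next that one of $\mathsf m_u,\mathsf m_y$ has a non-symmetric law. By (P2), $\varsigma$ can be read off w.h.p. from the empirical laws of the blocks of $m$, and hence from $X$. Then $\mathbb E[\theta\mid X]=\mathbb E[m_t\mid X]=\varsigma m+o(\sqrt n)$. The convention in Definition 4 forces $\varsigma=1$ w.h.p.

In the remaining case both laws are symmetric and $\gamma=\gamma_\alpha>0$. We show that $\psi_\alpha$ is even. Let $P$ be the density of the channel output, $h(s)$ its quantile function, and $U(s)=P(h(s))$. Let $Q$ be the quantile function of $\mathsf m_\alpha$. Tweedie's formula gives $Q=h/\gamma+U'$, so
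$$U''+\frac1{\gamma U}=Q'\quad\text{on }(0,1),\qquad U(0+)=U(1-)=0 .$$
By symmetry, $\tilde U(s)=U(1-s)$ solves the same problem. At a positive maximum of $U-\tilde U$ we would have $(U-\tilde U)''=(1/\tilde U-1/U)/\gamma>0$, which is impossible. Hence $U\le\tilde U$, and $U=\tilde U$ by reflection. The posterior variance is the derivative of the posterior mean in $h$, so $\psi_\alpha(Q(s))=Q'(s)U(s)$. The map $s\mapsto1-s$ preserves this quantity and changes the sign of $Q$. Thus $\psi_\alpha$ is even.

In all cases, $\psi_\alpha(m_{\alpha,i})=\psi_\alpha(\varsigma m_{\alpha,i})$ for all $i$ w.h.p., and the empirical law of $m_\alpha$ tends to that of $\mathsf m_\alpha$. The function $\psi_\alpha$ is almost surely continuous and positive at $\mathsf m_\alpha$. So (P2) yields
$$D:=\operatorname{diag}(D_u,D_y)\simeq V^{-1}+B,$$
and Lemma 2(b) applies to $H$.

**Step 3: inversion.** The matrices $V^{-1}$ and $C_t$ are tight, so (P3) gives $(D-J)C_t\simeq I$. Its label columns read
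$$D_uC_{uy}\simeq\sqrt{\lambda/p}\,XC_{yy},\qquad D_yC_{yy}-\sqrt{\lambda/p}\,X^\top C_{uy}\simeq I .$$
Eliminating $C_{uy}$ gives $HC_{yy}\simeq I$. For $z\in\mathbb C_+$ we thus have $(H-z)C_{yy}\simeq I-zC_{yy}$, and so
$$C_{yy}(I-zC_{yy})^{-1}\simeq(H-z)^{-1}.\tag{16}$$
Both sides have bounded norm.

The ESD of $C_{yy}$ is tight, and the transforms $\int x/(1-zx)$ determine a probability law on $[0,\infty)$. By (16) and Lemma 2(b), this ESD converges in probability to a law $\rho$ whose transform $g$ solves (3). The image of $\rho|_{(0,\infty)}$ under $x\mapsto1/x$ has Stieltjes transform $g$, so it equals $\nu$. Since $\nu$ has mass one, $\rho(\{0\})=0$. The law $\rho$ does not depend on the subsequence.

**Step 4: no trace is lost.** By Fatou's lemma, $\delta_y:=\chi_y-\int x\,d\rho\ge0$. Take $z=\mathrm i\varepsilon$ in (3). Since $\operatorname{Re}g\le\chi_y$, the denominator in $\tilde g$ has real part at least one. Hence $|\tilde g|\le\chi_u$, and the denominator in the first equation also has real part at least one.

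By dominated convergence, $g\to\chi_y-\delta_y$ and $\tilde g\to\chi_u-\delta_u$ as $\varepsilon\to0$, where $\delta_u\ge0$ and
$$\delta_\alpha=\mathbb E\Big[\mathsf v_\alpha-\frac{\mathsf v_\alpha}{1+\lambda_\alpha\delta_{\bar\alpha}\mathsf v_\alpha}\Big]\le\lambda_\alpha\delta_{\bar\alpha}\,\mathbb E\mathsf v_\alpha^2 .$$
The inequality is strict when $\delta_{\bar\alpha}>0$. If $\delta_y>0$, then (8) would give $\delta_y<\delta_y$. Therefore $\int x\,d\rho=\chi_y$. With (P1), this shows that $x$ is uniformly integrable under the expected ESDs of $C_{yy}$.

**Step 5: conclusion.** Compare $C_{yy}$ with $\phi_\varepsilon(H)$ through the two sides of (16) at $z=\mathrm i\varepsilon$. By Step 4,
$$\limsup\frac1n\mathbb E\|C_{yy}-\phi_\varepsilon(H)\|_*\le e(\varepsilon),$$
where
$$e(\varepsilon)=\int\Big(\Big|x-\frac x{1-\mathrm i\varepsilon x}\Big|+\Big|\frac x{1-\mathrm i\varepsilon x}-\min\Big(x,\frac1\varepsilon\Big)\Big|\Big)\rho(dx).$$
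By dominated convergence, $e(\varepsilon)\to0$ as $\varepsilon\to0$.

Since $H$ is a function of $X$, Jensen's inequality lets us replace $C_{yy}$ by $\mathbb E[C_{yy}\mid X]$. By (15), we may then replace it by $M-m_ym_y^\top$. Every subsequence has a further subsequence on which this bound holds, with the same $e(\varepsilon)$. This proves Theorem 1(ii).

By Lidskii's inequality, the Wasserstein-1 distance between two ESDs is at most $1/n$ times the nuclear norm of the difference. A rank-one term does not affect a limiting ESD. The ESD of $\phi_\varepsilon(H)$ tends to the image of $\rho$ under $\min(\cdot,1/\varepsilon)$. Letting $\varepsilon\to0$ gives Theorem 1(i).

Finally, $\frac1n\sum_{k>d}\ell_k(M)$ is the integral over $(0,1-d/n)$ of the quantile function of the ESD. On that interval the quantiles are at most $\operatorname{tr}M/d$, which is bounded in $L^2$. Theorem 2 follows from (1). ∎

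### A.5 Proofs of Theorem 3, Proposition 1 and Corollary 1

**Proof of Theorem 3.** Rotate $\mathbb R^p$ so that $\mu$ lies along the first axis. Regressing $y$ on the first row of $X$ leaves a squared residual of $n/(1+\lambda)+o(n)$. The other $p-1$ rows are independent Gaussian vectors, and on average they remove a fraction $(p-1)/(n-1)$ of it. This gives $\bar E_{\rm LR}$.

Take deterministic diagonals in Lemma 2(b), and let $H'=D'_y-\frac\lambda pZ^\top D_u'^{-1}Z$. Let the columns of $U$ be an orthonormal basis of $\ker Z$. Then $U^\top H'U=U^\top D_y'U$. By Cauchy interlacing,
$$\sum_{k\le n-p}\frac1{\ell_k(H')}\le\operatorname{tr}\big((U^\top D_y'U)^{-1}\big)\le\operatorname{tr}\big(U^\top D_y'^{-1}U\big).$$
Divided by $n$, the left side is bounded and tends to $\bar E_{\rm opt}$. Since $\mathbb E\,UU^\top=(1-p/n)I$, taking expectations gives the first inequality.

By concavity,
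$$\mathbb E\frac{\mathsf v_y}{1+\lambda\chi_u\mathsf v_y}\le\frac1{1/\chi_y+\lambda\chi_u}.$$
Comparison with the best linear estimator in the scalar channel gives $1/\chi_y\ge1+\lambda q_u$. This proves the second inequality.

If $q_u>0$, equality requires a linear posterior mean. By Tweedie's formula the channel output is then Gaussian, and by characteristic functions so is $\pi_y$. Conversely, suppose that $q_u=0$ or that $\pi_y$ is Gaussian. Then $\mathsf v_y=1/(1+\lambda q_u)$, and we may take $D_y'=(1+\lambda)I$. The $n-p$ largest eigenvalues of $H'$ equal $1+\lambda$, so $\bar E_{\rm opt}=\bar E_{\rm LR}$. ∎

**Proof of Proposition 1.** Given $(X,\mu)$, the labels are independent, with scalar-channel posteriors of strength $\|\mu\|^2\to\lambda$. Their second-moment matrix is the diagonal matrix of posterior variances plus a rank-one term. Its ESD tends to the law of $\mathsf v_y(\lambda)$. Conclude as for Theorem 2. ∎

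**Proof of Corollary 1.** Here $F_u(\gamma)=\gamma/(1+\gamma)$, so (2) becomes
$$q_y=\Psi(q_y),\qquad\Psi(q)=F_y\Big(\frac{\lambda^2q}{c+\lambda q}\Big).$$
For uniform $\pm1$ labels, $F_y$ is concave (Deshpande et al., 2017), with $F_y(0)=0$ and $F_y'(0)=1$. Thus $\Psi$ is increasing and strictly concave, with $\Psi(0)=0$ and $\Psi'(0)=\lambda^2/c$.

If $\lambda^2\le c$, zero is the only solution. Otherwise there is exactly one positive solution $q^*$. Along the curve $q_u(q)=F_u(\lambda_uq)$,
$$\frac d{dq}\mathcal P(q_u(q),q)=\lambda\big(\Psi(q)-q\big)q_u'(q)>0\qquad(0<q<q^*).$$
So $q^*$ is the unique maximizer. The threshold now follows from Theorem 3.

Proposition 1 gives $\bar E_{\rm opt}\ge S(\lambda)$. For an upper bound, note that $M-m_ym_y^\top$ is positive semidefinite with diagonal entries $1-m_{y,i}^2$. Use as features $m_y$ and the indicators of the $d-1$ tokens with the largest such entries. By (1) and Theorem 1(ii), $\bar E_{\rm opt}\le S(\lambda q_u)$.

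Since $\mathsf v_y(\gamma)$ has the law of $\operatorname{sech}^2(\gamma+\sqrt\gamma\,\xi)$, we have $\log S(\gamma)=-2\gamma+O(\sqrt\gamma)$. Also $q_u\to1$ as $\lambda\to\infty$. The stated rate follows. ∎

### A.6 Proof of Theorem 4

**Step 1: estimating $m_y$.** If $\lambda^2\le c$, then $\|m_y\|=o(\sqrt n)$, and we set $\hat m=0$.

For $\lambda^2>c$ we use the spiked covariance case of Montanari and Venkataramanan (2021, Section 4). Bayes AMP, started from the top singular vector of $X$, produces $\hat m^k\in[-1,1]^n$ such that
$$\|\hat m^k\|^2/n\to q^{(k)},\qquad|y^\top\hat m^k|/n\to q^{(k)},\qquad q^{(k+1)}=\Psi(q^{(k)}),\quad q^{(0)}>0 .$$
By the shape of $\Psi$, $q^{(k)}\to q_y$.

This algorithm fits Definition 5 with $O(1)$ rows. The top eigenvalue of $X^\top X$ is separated from the next by a constant factor w.h.p. (Baik and Silverstein, 2006). Hence $O(\log n)$ power iterations from one Gaussian row find its eigenvector up to sign and $o(1)$ error. The uniform head supplies the normalization.

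Since $\pi_u$ is Gaussian, the signal denoiser is linear. Each AMP iteration therefore multiplies one $n$-vector by $X^\top X/p$, adds scalar multiples of earlier $n$-vectors, and applies $\tanh$ entry-wise. The scalars may be replaced by their deterministic limits. For fixed $k$ these operations are Lipschitz w.h.p., so the initial error remains negligible.

Theorem 1(ii) implies $\|M-m_ym_y^\top\|=o(n)$. Thus $\mathbb E(y^\top\hat m^k)^2=\mathbb E(m_y^\top\hat m^k)^2+o(n^2)$, and with $\hat m=\hat m^k$,
$$n^{-2}\,\mathbb E\|\hat m\hat m^\top-m_ym_y^\top\|_F^2\to q_y^2-(q^{(k)})^2.\tag{17}$$

**Step 2: estimating $H$.** In the binary model, $D_u=(1+\lambda/c)I$. For $R>0$, set
$$\hat H=\operatorname{diag}\Big(\min\Big(\frac1{1-\hat m_i^2},R\Big)+\lambda\chi_u\Big)-\frac{\lambda c}{c+\lambda}\,\frac{X^\top X}p .$$
The matrix $H-\hat H$ is diagonal. Let $n\to\infty$ and then $k,R\to\infty$. By (17) and Theorem 1(ii), the fraction of its entries exceeding any fixed level in absolute value tends to zero.

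The resolvents of $H$ and $\hat H$ are then close in normalized nuclear norm. By Stone–Weierstrass, the same holds for any continuous function vanishing at infinity. Both matrices are bounded below w.h.p., so this applies to $\phi_\varepsilon$. Choosing first $\varepsilon$ and then $k,R$, we obtain
$$\limsup_n\frac1n\mathbb E\big\|M-\hat m\hat m^\top-\phi_\varepsilon(\hat H)\big\|_*\le\tau/3.\tag{18}$$

**Step 3: subspace iteration** (cf. Halko et al., 2011). Let $A=(R+\lambda+1)I-\hat H$. Then $A\succeq I$, and $\|A\|=O(1)$ w.h.p. Right multiplication by $A$ takes one layer: an Attention step plus a token-wise gate.

Let $r=d-1$, and let $\Omega^\top$ consist of $r$ unused Gaussian rows. The output $\Phi$ has the rows of $\Omega^\top A^L$ and the row $\hat m^\top$.

Work in an eigenbasis of $A$, with eigenvalues $a_1\ge\dots\ge a_n$. Split $A=\operatorname{diag}(A_1,A_2)$ and $\Omega=(\Omega_1;\Omega_2)$ after coordinate $r$. The range of $A^L\Omega$ is the graph of $T=A_2^L\Omega_2\Omega_1^{-1}A_1^{-L}$. Since $\Omega$ is Gaussian and independent of $A$, we have $\|\Omega_2\Omega_1^{-1}\|\le n^2$ w.h.p.

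Let $P$ be the projection onto this range, and take $L=\lceil3\log n/\log(1+\delta)\rceil$. For $j\le r<l$,
$$1-P_{jj}\le\|Te_j\|^2\le n^{-2}\quad\text{if }a_j\ge(1+\delta)a_r,$$
$$P_{ll}\le\|T^\top e_l\|^2\le n^{-2}\quad\text{if }a_l\le a_r/(1+\delta).$$

In the same basis, $\phi_\varepsilon(\hat H)=\operatorname{diag}(f_1\ge\dots\ge f_n)$, where $f_j\le1/\varepsilon$ is an $\varepsilon^{-2}$-Lipschitz function of $a_j$. Since $\operatorname{tr}P=r$,
$$\operatorname{tr}\big((I-P)\phi_\varepsilon(\hat H)\big)-\sum_{l>r}f_l=\sum_{j\le r}(1-P_{jj})(f_j-f_r)+\sum_{l>r}P_{ll}(f_r-f_l).$$
Each summand on the right is either $O(n^{-2})$ or $O(\delta)$, with constants depending on $\varepsilon$ and $R$. For small $\delta$, the sum is at most $n\tau/3$ w.h.p.

Finally, $P_\Phi\succeq P$ and $P_\Phi\hat m=\hat m$. By (1) and (18),
$$E(\Phi)\le\frac1n\mathbb E\sum_{l>r}f_l+\frac{2\tau}3+o(1).$$
By (18) and Lidskii's inequality, $\frac1n\mathbb E\sum_{l>r}f_l\le E_{\rm opt}+\tau/3+o(1)$. Theorem 2 completes the proof. ∎
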